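\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{enumerate}
\usepackage[authoryear]{natbib}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\esp{\mathbb E}
\def\pr{\mathbb P}
\def\eps{\varepsilon}
\def\mca{\mathcal A}
\def\mcc{\mathcal C}
\def\mcd{\mathcal D}
\def\mcf{\mathcal F}
\def\mcg{\mathcal G}
\def\fisher{\mathcal I_n}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\artanh}{artanh}

\title{Correlation inequalities and an exact test of the phase for a two-colored urn with hidden reinforcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the standard urn model of path selection, an ant chooses a branch of a fork with a probability proportional to $(c+x)^\alpha$, where $x$ is the amount of pheromone on that branch. A branch is selected when $\alpha>1$. The pheromone is not observed, and the existing estimators assume that all deposits are equal and permanent. We prove a correlation inequality which allows one to test the phase without these assumptions. If $\alpha\le1$, the correlation between a product of an odd number of draws and a later draw is nonincreasing in the time of the latter. The initial amounts, the deposits and the evaporation are arbitrary, provided that the draws do not influence them. Without evaporation, the inequality extends to all Bernstein response functions, and its two-point version characterizes the concave ones. We deduce a test of the hypothesis $\alpha\le1$ from $N$ i.i.d.\ paths of length $n$, whose level is guaranteed for all $N,n\ge3$. For bounded i.i.d.\ deposits with coefficient of variation $\sigma$, an initially clean fork and no evaporation, we show that hiding the deposits divides the asymptotic Fisher information at $\alpha=1$ by $(1/2+\sqrt{1/4+\sigma^2})^2$. In that model our test attains the corresponding bound on the local power, as $N\to\infty$ and then $n\to\infty$. Finally, when the joint law of the deposits is unrestricted, $1$ is the only threshold for $\alpha$ which admits a nontrivial unbiased test.
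\end{abstract}

\section{Introduction}

The urn of \citet{Polya1931} is the prototype of a reinforced process. Each color is drawn with a probability proportional to its mass, and the mass of the color drawn then increases by one. In the nonlinear version of this scheme, an urn containing the masses $R$ and $L$ produces the first color with probability
\begin{equation}\label{eq:choice}
\frac{w(R)}{w(R)+w(L)}\;,
\end{equation}
where $w$ is a positive function, which we call the response function. For $w(x)=(c+x)^\alpha$ there are two phases. If $\alpha>1$, only one color is eventually drawn. If $\alpha\le1$, both colors are drawn infinitely often \citep[see][]{Davis1990,Pemantle2007}.

\citet{Deneubourg1990} used this response function to describe ants crossing a fork. The colors are the two branches and the masses are the amounts of pheromone laid on them. The inequality $\alpha>1$ means that the colony ends up selecting a path. \citet{LeGoff2014} developed the statistical theory of this model for $N$ independent sequences of $n$ choices, and applied it to 50 sequences of 100 ants. They could not decide whether $\alpha>1$, and they suggested that the hypothesis of equal deposits might be at fault. Recent measurements on another species support this doubt: in \emph{Lasius niger}, the volume of a deposit varies by a factor of more than twenty \citep[see][]{Poissonnier2026}. However, a choice experiment records neither the deposits nor their evaporation. If these are allowed to vary, the likelihood becomes an integral over many hidden variables of unknown law. If they are ignored, the estimator may converge to the wrong phase (Remark~\ref{rem:mle}).

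The purpose of this paper is to show that the phase can be tested without a model for the hidden variables, and that asymptotically this costs nothing in a natural reference model. We keep two hypotheses: the ants of a given experiment share the same response function, and the deposits and the evaporation are not influenced by the choices.

The main tool is a correlation inequality. Code the draws by $\eps_k=\pm1$. If $\alpha\le1$ and $I$ is a set of odd cardinality of times smaller than $k$, we prove that
\begin{equation}\label{eq:intro}
0\le\esp\Big[\eps_{k+1}\prod_{i\in I}\eps_i\Big]\le\esp\Big[\eps_k\prod_{i\in I}\eps_i\Big]\;,
\end{equation}
whatever the initial amounts, the deposits and the evaporation. These inequalities involve only observable quantities, so they lead to tests whose level is guaranteed in finite samples. They are also numerous enough to lose no information. For bounded i.i.d.\ deposits on a clean fork without evaporation, the score of a long path at $\alpha=1$ is asymptotically a positive combination of the variables $(\eps_{k+1}-\eps_k)\prod_{i\in I}\eps_i$. This gives the Fisher information of the hidden model. It also shows that our test is locally as powerful as the best test which knows $c$ and the law of the deposits, when $N\to\infty$ and then $n\to\infty$. In the other direction, we prove that arbitrary deposits rule out any nontrivial unbiased test of $\alpha\le\alpha_0$ for $\alpha_0\ne1$.

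Several probabilistic studies deal with linear urns with varying or random reinforcements \citep[see][]{Pemantle1990,Berti2004,Aletti2009}. The probability~\eqref{eq:choice} is then a martingale, and the second inequality in~\eqref{eq:intro} is a known equality. For nonlinear urns with unit reinforcements, \citet{Mori2015} and \citet{Hino2015} use the limit of the correlation between the first draw and a late draw to detect a phase transition. Their method is the closest in spirit to ours, but it rests on the large time behavior of this correlation. On the statistical side, \citet{May2009} study urn designs in which the random reinforcements are observed, while \citet{Bercu2021} and \citet{Ding2025} estimate the parameters of reinforced walks with unit reinforcements. To our knowledge, neither the monotonicity in~\eqref{eq:intro} for a nonlinear urn nor a valid test of the phase with hidden reinforcements has been obtained before. Our proof of~\eqref{eq:intro} relies on a cone of series with nonnegative coefficients, an idea which comes from the inequalities of \citet{Griffiths1967} and \citet{Ginibre1970} for ferromagnets.

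The rest of the paper has the following structure. Section~\ref{sec:ineq} defines the urn and states the correlation inequalities. Section~\ref{sec:appli} applies them to the ethological problem. The test is constructed in Section~\ref{sec:test}, its efficiency is the subject of Section~\ref{sec:efficiency}, and the other values of the exponent are considered in Section~\ref{sec:other}. Section~\ref{sec:concluding} discusses the limits of these results, and the proofs are gathered in Section~\ref{sec:proofs}.

\section{Correlation inequalities}\label{sec:ineq}

We begin with the definition of the model. An \emph{environment} consists of a continuous nondecreasing function $w:[0,\infty)\to(0,\infty)$, initial amounts $R_0,L_0\ge0$, deposits $\xi_k\ge0$ and persistence factors $\rho_k\in(0,1]$, $k\ge1$. Given the environment, the draws $X_k\in\{0,1\}$ are defined by
\begin{gather*}
\pr(X_k=1\mid\mcf_{k-1})=\frac{w(R_{k-1})}{w(R_{k-1})+w(L_{k-1})}\;,\\
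R_k=\rho_k\{R_{k-1}+\xi_kX_k\}\;,\qquad L_k=\rho_k\{L_{k-1}+\xi_k(1-X_k)\}\;,
\end{gather*}
where $\mcf_k=\sigma(X_1,\dots,X_k)$. We say that there is \emph{no evaporation} if $\rho_k=1$ for all $k$, and that the fork is \emph{clean} if $R_0=L_0=0$. We write $\eps_k=2X_k-1$ and $\eps_I=\prod_{i\in I}\eps_i$.

In this section the environment is deterministic. The inequalities are linear in the law of the draws. They therefore remain true if the environment is first chosen at random, with any dependence between its components.

\subsection{Bernstein response functions}

A positive Bernstein function is a finite function of the form
\begin{equation}\label{eq:bernstein}
w(x)=w(0)+ax+\int_0^\infty(1-e^{-rx})\,\Pi(dr)\;,
\end{equation}
with $w(0)>0$, $a\ge0$ and $\Pi$ a positive measure on $(0,\infty)$ \citep[see][]{Schilling2012}. Examples are $(c+x)^\alpha$ and $c+x^\alpha$ for $0<\alpha\le1$, the logarithmic response $c+\log(1+x)$ and the saturating response $c+x/(1+x)$.

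\begin{hyp}\label{hyp:null}
One of the following conditions holds.
\begin{enumerate}[(i)]
\item $w(x)=(c+x)^\alpha$ with $c>0$ and $0<\alpha\le1$.
\item $w$ is a positive Bernstein function and there is no evaporation.
\end{enumerate}
\end{hyp}

\begin{theorem}\label{theo:main}
If Assumption~\ref{hyp:null} holds, then for every $k\ge2$ and every set $I\subset\{1,\dots,k-1\}$ of odd cardinality,
\[
0\le\esp[\eps_I\eps_{k+1}]\le\esp[\eps_I\eps_k]\;.
\]
The second inequality is an equality if $w$ is affine and there is no evaporation.
\end{theorem}

This theorem is proved in Section~\ref{sec:proof-main}.

\subsection{Generalization to concave response functions}

For the correlations between two draws, concavity is the exact condition.

\begin{theorem}\label{theo:concave}
Suppose that there is no evaporation. The inequality $\esp[\eps_j\eps_{k+1}]\le\esp[\eps_j\eps_k]$ holds for all $j<k$, all initial amounts and all deposits if and only if $w$ is concave.
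\end{theorem}

The proof is given in Section~\ref{sec:proof-concave}. The first of these inequalities is explicit. If $R_0=L_0=r$ and there is no evaporation, multiplying the transition probabilities gives
\begin{multline}\label{eq:three}
\tfrac12\esp[\eps_1(\eps_3-\eps_2)]=\pr(X_1=X_3\ne X_2)-\pr(X_1=X_2\ne X_3)\\
=\frac{w(r)w(r+\xi_1)}{w(r)+w(r+\xi_1)}\left\{\frac1{w(r+\xi_1)+w(r+\xi_2)}-\frac1{w(r+\xi_1+\xi_2)+w(r)}\right\}\;.
\end{multline}
If $\xi_1\xi_2>0$, this quantity is positive for a strictly convex response and negative for a strictly concave one. In particular it has the sign of $\alpha-1$ when $w(x)=(c+x)^\alpha$.

\begin{remark}
The two theorems do not follow from the direction of the one-step drift alone, because a large deposit may exchange the leading color. In fact their convex counterpart is false. For a clean fork without evaporation, $w(x)=(1+x)^2$ and $(\xi_1,\xi_2,\xi_3)=(1,10,1)$, we have
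\[
\tfrac12\esp[\eps_1(\eps_4-\eps_3)]=\frac45\cdot\frac{144}{145}\Big(\frac1{148}-\frac1{170}\Big)-\frac15\cdot\frac{484}{125}\Big(\frac1{130}-\frac1{148}\Big)<0\;.
\]
\end{remark}

\section{Application to an ethological problem}\label{sec:appli}

From now on $X_k$ is the branch taken by the $k$-th ant, $\xi_k$ is the amount of pheromone it lays, and $1-\rho_k$ is the fraction of the trails which evaporates before the next passage.

\subsection{Formalization}

\paragraph{Behavioral assumptions}
We observe $N$ i.i.d.\ paths $X^j=(X^j_1,\dots,X^j_n)$, $1\le j\le N$. Each experiment has its own random environment, which is not observed and whose law is unknown. Thus the deposits may be dependent, heavy tailed or nonstationary. The ants may arrive at irregular times, the fork may carry an old trail, and the response function may change from one experiment to the next.

\paragraph{The null hypothesis}
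We want to test
\[
\mathrm H_0:\quad\text{the environment satisfies Assumption~\ref{hyp:null} almost surely.}
\]
For the response $(c+x)^\alpha$, this is the hypothesis $\alpha\le1$. It keeps its meaning for i.i.d.\ deposits with a finite positive mean and no evaporation. Indeed, one may then assign an independent sequence of deposits to each branch. Rubin's theorem \citep[see][]{Davis1990} and the law of large numbers show that a branch is selected if and only if $\alpha>1$.

\begin{remark}\label{rem:mle}
The variability of the deposits cannot be neglected. Take $\alpha=1$, $n=3$, a clean fork, no evaporation and nonconstant i.i.d.\ deposits. Let $\pi_{xy}=\pr(X_2=x,X_3=y\mid X_1=1)$. Then $\pi_{01}=\pi_{10}$ by~\eqref{eq:three}, and symmetrizing in $\xi_1$ and $\xi_2$ gives
\[
\pi_{00}-\pi_{01}=\frac c2\,\esp\left[\frac{(\xi_1-\xi_2)^2}{(2c+\xi_1)(2c+\xi_2)(2c+\xi_1+\xi_2)}\right]>0\;.
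\]
The model with unit deposits imposes $\pi_{00}=\pi_{01}$, and its values of $(\pi_{11},\pi_{10})$ fill an open set. If the deposits are close enough to $1$, its best fit in likelihood therefore matches $\pi_{11}$ and $\pi_{10}$, and replaces $\pi_{01}$ by $(\pi_{00}+\pi_{01})/2>\pi_{10}$. By~\eqref{eq:three}, the maximum likelihood estimator of $\alpha$ converges, as $N\to\infty$, to a value strictly larger than~$1$.
\end{remark}

\subsection{An exact test}\label{sec:test}

We call a test exact if its level is guaranteed at the given sample size. Let $n,N\ge3$ and $\logit p=\log\{p/(1-p)\}$. For one path, set
\[
m=\lfloor n^{1/3}\rfloor\;,\qquad\hat p=\frac{1+X_1+\dots+X_m}{m+2}\;,\qquad h=\logit\hat p\;.
\]
For $0<t\le1$, let $\kappa_b(t)=(1-t^b)/b$ if $b>0$ and $\kappa_0(t)=-\log t$. Define
\begin{equation}\label{eq:T}
T_b=h\sum_{k=m+1}^{n-1}k\,\kappa_b(k/n)\,(X_{k+1}-X_k)\;.
\end{equation}
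The factor $h$ measures the preference of the first ants, and the sum measures the later trend. Theorem~\ref{theo:main} will imply that $\esp[T_b]\le0$ under $\mathrm H_0$.

It remains to test the sign of the mean of a bounded variable. It is known that this can be done exactly and without asymptotic loss \citep[see][]{Romano2000}; we use the following simple construction. For i.i.d.\ variables $Y_1,\dots,Y_r$ in $[-1,1]$, let
\[
U_r=\frac{Y_1+\dots+Y_r}{(Y_1^2+\dots+Y_r^2+r^{3/4})^{1/2}}\;.
\]
Let $q_r(\eta)$ be the smallest $q\ge0$ such that $\pr(U_r>q)\le\eta$ for every law on $[-1,1]$ with a nonpositive mean. Fix a level $\eta\in(0,1/2)$. The test $\varphi_{N,n}$ has three steps.

\begin{enumerate}
\item From the first $N_0=\lceil\sqrt N\rceil$ paths, compute
\[
\hat\sigma^2=\frac12\left(\frac{\sum_{j\le N_0}T_0(X^j)^2}{n\sum_{j\le N_0}\{\hat p(1-\hat p)h^2\}(X^j)}-1\right)_+\;,\qquad\hat b=\sqrt{\tfrac14+\hat\sigma^2}-\tfrac12\;,
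\]
with the convention $0/0=0$.
\item From the other $N_1=N-N_0$ paths, compute $U_{N_1}$ with the variables $T_{\hat b}(X^j)/\max_x|T_{\hat b}(x)|$. Reject $\mathrm H_0$ if $U_{N_1}>q_{N_1}(\eta N/(N+1))$.
\item Let $N_+$ and $N_-$ be the numbers of paths with $X_1=X_3\ne X_2$ and with $X_1=X_2\ne X_3$. Reject $\mathrm H_0$ also if the probability that a binomial variable with parameters $(N_++N_-,1/2)$ is at least $N_+$ does not exceed $\eta/(N+1)$.
\end{enumerate}

\begin{theorem}\label{theo:exact}\
\begin{enumerate}[(i)]
\item Under $\mathrm H_0$, the test $\varphi_{N,n}$ rejects with probability at most $\eta$, for all $N,n\ge3$.
\item Suppose that almost surely $w$ is strictly convex, $R_0=L_0$ and there is no evaporation, and that $\pr(\xi_1\xi_2>0)>0$. Then for each $n\ge3$ the power of $\varphi_{N,n}$ tends to $1$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

This result is proved in Section~\ref{sec:proof-exact}.

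\subsection{Fisher information and efficiency}\label{sec:efficiency}

We now evaluate the price of this robustness in a reference model. The model of \citet{LeGoff2014} is the case $\sigma=0$.

\begin{hyp}\label{hyp:ref}
The response is $w(x)=(c+x)^\alpha$ with nonrandom $c>0$ and $\alpha>0$. The fork is clean and there is no evaporation. The deposits are i.i.d., with a law $\mu$ on a bounded interval $[0,K]$ which has mean $1$ and variance $\sigma^2$.
\end{hyp}

The condition on the mean only fixes the unit of pheromone. For $\alpha=1$, the probability~\eqref{eq:choice} is a martingale. Its limit $\theta$ has no atoms in $[0,1]$ \citep[Theorem~3.2]{Aletti2009}. We can therefore define the positive constants
\[
J=\esp\big[\theta(1-\theta)\logit^2\theta\big]\;,\qquad\beta=\frac12+\sqrt{\frac14+\sigma^2}\;.
\]
Let $\fisher$ be the Fisher information on $\alpha$ contained in $(X_1,\dots,X_n)$ at $\alpha=1$, when $c$ and $\mu$ are known. Let $\fisher^*$ be the same quantity when the deposits are also observed.

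\begin{theorem}\label{theo:fisher}
Under Assumption~\ref{hyp:ref}, $\fisher^*/n\to J$ and $\fisher/n\to J/\beta^2$ as $n\to\infty$.
\end{theorem}

Let $\Phi$ be the standard Gaussian distribution function and $z_\eta=\Phi^{-1}(1-\eta)$.

\begin{theorem}\label{theo:power}
Let Assumption~\ref{hyp:ref} hold and let $\delta>0$. For a family of tests based on $N$ paths of length $n$, denote by $\Pi_{N,n}$ the power at $\alpha=1+\delta/\sqrt{Nn}$.
\begin{enumerate}[(i)]
\item If the tests have level $\eta$ at the single point $(1,c,\mu)$, then
\[
\limsup_{n\to\infty}\limsup_{N\to\infty}\Pi_{N,n}\le\Phi\big(\delta\sqrt J/\beta-z_\eta\big)\;.
\]
\item For the tests $\varphi_{N,n}$, which depend neither on $c$ nor on $\mu$,
\[
\lim_{n\to\infty}\lim_{N\to\infty}\Pi_{N,n}=\Phi\big(\delta\sqrt J/\beta-z_\eta\big)\;.
\]
\end{enumerate}
\end{theorem}

The proofs occupy Sections~\ref{sec:linear} to~\ref{sec:proof-power}. In this asymptotic sense, not seeing the deposits multiplies the required number of ants by $\beta^2$, which is about $2.6$ when $\sigma=1$. Guaranteeing the level over the whole of $\mathrm H_0$ brings no further cost.

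\subsection{Other values of the exponent}\label{sec:other}

One may hope to go further and to test, for instance, the value $\alpha=2$ proposed by \citet{Deneubourg1990}. The next result shows that the threshold $1$ is exceptional. Fix $n\ge2$ and $c>0$. Consider a clean fork without evaporation and the response $(c+x)^\alpha$. Let $P_{\alpha,\nu}$ be the law of $(X_1,\dots,X_n)$ when $(\xi_1,\dots,\xi_{n-1})$ has the law $\nu$ on $(0,\infty)^{n-1}$.

\begin{theorem}\label{theo:impossible}
Let $\alpha_0>0$ and $\alpha_0\ne1$.
\begin{enumerate}[(i)]
\item Suppose that the support of $\nu$ has a nonempty interior. For every $\alpha$ close enough to $\alpha_0$, there is a law $\nu_\alpha$ equivalent to $\nu$, not necessarily a product, such that $P_{\alpha,\nu_\alpha}=P_{\alpha_0,\nu}$.
\item Consider a possibly randomized test based on $N$ i.i.d.\ paths. Suppose that for every $\nu$ its rejection probability is at most $\eta$ if $\alpha\le\alpha_0$ and at least $\eta$ if $\alpha>\alpha_0$. Then this probability equals $\eta$ for all $\alpha$ and $\nu$.
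\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-impossible}. By~\eqref{eq:three}, both statements fail for $\alpha_0=1$ as soon as $n\ge3$.

\section{Concluding remarks}\label{sec:concluding}

A sublinear response leaves a signature in the choices which no pattern of deposits or evaporation can erase: the correlations with the past cannot grow. This signature gives an exact test of the phase, and in the reference model it carries asymptotically all the information on $\alpha$ near~$1$. Through~\eqref{eq:three}, three ants per experiment already identify the sign of $\alpha-1$ on a clean fork without evaporation. The value of $\alpha\ne1$, on the contrary, is in general not identified by paths of any fixed length.

Some restrictions should be kept in mind. Evaporation does not affect the level, but it may hide a superlinear response, and our results on the power exclude it. The efficiency is obtained in an iterated limit, and we have not studied the power in small samples. The tuning of $\varphi_{N,n}$ was chosen to simplify the proofs, and we have no closed form for $q_r(\eta)$. A fully explicit exact test is obtained by fixing $b\ge0$ and $0<\lambda\le1/\max_x|T_b(x)|$, and rejecting when $\prod_j\{1+\lambda T_b(X^j)\}\ge1/\eta$; its level follows from Markov's inequality. If $h$ is replaced by $2\hat p-1$ in~\eqref{eq:T}, Theorem~\ref{theo:concave} makes both tests valid also for every concave response without evaporation.

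Finally, a common response within an experiment is a real hypothesis. Suppose that each ant independently uses $a+1-e^{-x/a}$ or $1+ax$ with equal probabilities. Both are Bernstein functions. On a clean fork without evaporation, take $\xi_1=1$ and $\xi_2=a^{-2}$. As $a\to0$, $\pr(X_2=X_1)\to3/4$ whereas $\pr(X_3=X_1)\to13/16$. We do not know whether~\eqref{eq:intro} survives when the ants differ only by i.i.d.\ exponents in $(0,1]$.

\section{Proofs}\label{sec:proofs}

\subsection{One step of the urn}

Fix the environment and set $s_k=(R_k+L_k)/2$ and $d_k=(R_k-L_k)/2$. Then
\[
s_k=\rho_k(s_{k-1}+\xi_k/2)\;,\qquad d_k=\rho_k(d_{k-1}+\eps_k\xi_k/2)\;.
\]
Thus $s_k$ is deterministic and $d_k$ is a Markov chain with $|d_k|\le s_k$. For $|d|\le s$, define
\begin{align*}
G_s(d)&=\frac1{w(s+d)+w(s-d)}\;,&f_s(d)&=w(s+d)G_s(d)\;,\\
H_s(d)&=w(s+d)w(s-d)G_s(d)\;,&u_s(d)&=f_s(d)-f_s(-d)\;.
\end{align*}
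The functions $G_s$ and $H_s$ are even, and $\esp[\eps_{k+1}\mid\mcf_k]=u_{s_k}(d_k)$.

Given a deposit $\xi$, put $\tau=\xi/2$ and $s'=s+\tau$. For a function $v$ on $[-s',s']$ and $|d|\le s$, let
\[
Q^\pm v(d)=f_s(d)v(d+\tau)\pm f_s(-d)v(d-\tau)\;.
\]
Given a factor $\rho$, let $Dv(d)=v(\rho d)$. With $(s,\xi,\rho)=(s_{k-1},\xi_k,\rho_k)$, we have
\begin{equation}\label{eq:step}
\esp[v(d_k)\mid\mcf_{k-1}]=Q^+Dv(d_{k-1})\;,\qquad\esp[\eps_kv(d_k)\mid\mcf_{k-1}]=Q^-Dv(d_{k-1})\;.
\end{equation}
We need two identities, valid for every $w$:
\begin{align}
f_s(d)H_{s'}(\tau+d)&=H_s(d)f_{s'}(\tau+d)\;,\label{eq:intertwine}\\
(u_s-Q^+u_{s'})(d)&=2H_s(d)\{G_{s'}(\tau+d)-G_{s'}(\tau-d)\}\;.\label{eq:drift}
\end{align}
Both sides of~\eqref{eq:intertwine} equal $w(s+d)w(s+d+\xi)w(s-d)G_s(d)G_{s'}(\tau+d)$. The left side of~\eqref{eq:drift} is twice the difference between the probabilities that two successive draws without evaporation are $(1,0)$ and $(0,1)$. These probabilities are $H_s(d)G_{s'}(\tau+d)$ and $H_s(d)G_{s'}(\tau-d)$.

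\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:proof-main}

Let $\mca_s$ be the set of functions $\sum_{j\ge0}a_jd^j$ on $[-s,s]$ with $a_j\ge0$ and $\sum_ja_js^j<\infty$. This convex cone is stable under products, exponentials, and taking the even or the odd part. If $\chi\in\mca_{s+\tau}$, then $\chi(\tau+\cdot)\in\mca_s$ by the binomial formula. For a sign $e=\pm$, define the convex cone
\[
\mcc_s^e=\{H_s\chi:\ \chi\in\mca_s\,,\ \chi(-d)=e\chi(d)\text{ for all }d\}\;.
\]
The elements of $\mcc_s^+$ are nonnegative on the whole of $[-s,s]$.

\begin{lemma}\label{lem:deposit}
Let $w$ be a positive Bernstein function. Then $u_s$ and $u_s-Q^+u_{s'}$ belong to $\mcc_s^-$, and $Q^e$ maps $\mcc_{s'}^{e'}$ into $\mcc_s^{ee'}$ for all signs $e,e'$.
\end{lemma}

\begin{proof}
By~\eqref{eq:bernstein}, the function
\[
g(d)=w(s)-w(s-d)=ad+\int_0^\infty e^{-rs}(e^{rd}-1)\,\Pi(dr)
\]
belongs to $\mca_s$, and $g(s)=w(s)-w(0)<w(s)$. Let $g_+$ and $g_-$ be its even and odd parts. Geometric expansions show that the functions
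\[
\frac1{w(s-\cdot)}=\frac1{w(s)-g}\;,\qquad G_s=\frac1{2\{w(s)-g_+\}}\;,\qquad f_s=\frac12+g_-G_s
\]
belong to $\mca_s$. This holds for every $s$. Since $u_s(d)/H_s(d)=1/w(s-d)-1/w(s+d)$, we get $u_s\in\mcc_s^-$. The bracket in~\eqref{eq:drift} is twice the odd part of $G_{s'}(\tau+\cdot)\in\mca_s$, so $u_s-Q^+u_{s'}\in\mcc_s^-$.

Let now $v=H_{s'}\chi\in\mcc_{s'}^{e'}$ and $\Psi=f_{s'}\chi\in\mca_{s'}$. We have $v(d-\tau)=e'v(\tau-d)$. Applying~\eqref{eq:intertwine} at $d$ and at $-d$ yields
\[
Q^ev(d)=H_s(d)\{\Psi(\tau+d)+ee'\Psi(\tau-d)\}\;.
\]
The bracket is twice the even part of $\Psi(\tau+\cdot)$ if $ee'=+$, and twice its odd part otherwise.
\end{proof}

\begin{lemma}\label{lem:evaporation}
Let $w(x)=(c+x)^\alpha$ with $0<\alpha\le1$. Then $u_s-Du_{\rho s}\in\mcc_s^-$, and $D$ maps $\mcc_{\rho s}^e$ into $\mcc_s^e$.
\end{lemma}

\begin{proof}
Use the variable $y=d/(c+s)$, so that $|y|\le s/(c+s)<1$. Then $u_s(d)=\mathsf u(y)$ and $H_s(d)=\frac12(c+s)^\alpha e^{-\Lambda(y)}$, where
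\[
\mathsf u(y)=\frac{(1+y)^\alpha-(1-y)^\alpha}{(1+y)^\alpha+(1-y)^\alpha}\;,\qquad\Lambda(y)=\log\frac{(1+y)^{-\alpha}+(1-y)^{-\alpha}}2\;.
\]
The series of $1-(1-y)^\alpha$ has nonnegative coefficients and its sum is less than $1$ on $[0,1)$. As in the previous proof, $\mathsf u$ is therefore an odd series with nonnegative coefficients on $(-1,1)$. Moreover $\Lambda(0)=0$ and
\[
\Lambda'(y)=\alpha\,\frac{y+\mathsf u(y)}{1-y^2}\;.
\]
Hence $\Lambda$ is an even series with nonnegative coefficients.

Replacing $(s,d)$ by $(\rho s,\rho d)$ replaces $y$ by $\lambda y$, with $\lambda=\rho(c+s)/(c+\rho s)\le1$. The series $\mathsf u(y)-\mathsf u(\lambda y)$ and $\Lambda(y)-\Lambda(\lambda y)$ have nonnegative coefficients. The lemma now follows from the formulas
\begin{align*}
\frac{(u_s-Du_{\rho s})(d)}{H_s(d)}&=2(c+s)^{-\alpha}e^{\Lambda(y)}\{\mathsf u(y)-\mathsf u(\lambda y)\}\;,\\
\frac{D(H_{\rho s}\chi)(d)}{H_s(d)}&=\Big(\frac{c+\rho s}{c+s}\Big)^\alpha e^{\Lambda(y)-\Lambda(\lambda y)}\chi(\rho d)\;.\qedhere
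\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The conclusions of Lemma~\ref{lem:evaporation} are trivial when $\rho=1$. Both lemmas thus apply under Assumption~\ref{hyp:null}. With $(s,\xi,\rho)=(s_{k-1},\xi_k,\rho_k)$, we have $\esp[\eps_k-\eps_{k+1}\mid\mcf_{k-1}]=v(d_{k-1})$, where
\[
v=(u_s-Q^+u_{s'})+Q^+(u_{s'}-Du_{\rho s'})\in\mcc_s^-\;.
\]
Condition successively on $\mcf_{k-2},\dots,\mcf_0$. By~\eqref{eq:step}, the step $i$ applies $Q^-D$ if $i\in I$ and $Q^+D$ otherwise. The first operator changes the sign of the cone and the second one preserves it. As $|I|$ is odd, $\esp[\eps_I(\eps_k-\eps_{k+1})]$ is the value at $d_0$ of an element of $\mcc_{s_0}^+$, so it is nonnegative. The same induction started from $u_{s_k}\in\mcc_{s_k}^-$ gives $\esp[\eps_I\eps_{k+1}]\ge0$. Finally, if $w$ is affine then $G_{s'}$ is constant, and without evaporation~\eqref{eq:drift} gives $v=0$.
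\end{proof}

\subsection{Proof of Theorem~\ref{theo:concave}}\label{sec:proof-concave}

If the inequalities hold, then~\eqref{eq:three} with $\xi_1=\xi_2=\xi$ gives $w(r)+w(r+2\xi)\le2w(r+\xi)$ for all $r,\xi\ge0$. Since $w$ is continuous, it is concave.

Conversely, let $w$ be concave. The function $f_s$ is nondecreasing. The function $G_s$ is convex, as the reciprocal of a positive concave function; being even, it is nondecreasing on $[0,s]$. Let $\mcd_s$ be the set of odd functions $v$ on $[-s,s]$ such that $v(d)/w(s-d)$ is nondecreasing on $[0,s]$. This ratio vanishes at $0$, hence it is nonnegative on $[0,s]$. By~\eqref{eq:drift},
\[
\frac{(u_s-Q^+u_{s'})(d)}{w(s-d)}=2f_s(d)\{G_{s'}(d+\tau)-G_{s'}(d-\tau)\}\;.
\]
The bracket vanishes at $0$ and is nondecreasing by convexity. Thus $u_s-Q^+u_{s'}\in\mcd_s$.

Let $v\in\mcd_{s'}$ and $\psi(d)=v(d)/w(s'-d)$. We claim that $Q^+v\in\mcd_s$ and $Q^-v\ge0$. The first function is odd and the second one is even. For $0\le d\le s$,
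\[
\frac{Q^\pm v(d)}{w(s-d)}=\begin{cases}f_s(d)\{\psi(\tau+d)\mp\psi(\tau-d)\}&\text{if }d\le\tau\;,\\[2pt]f_s(d)\psi(d+\tau)\pm w(s-d+\xi)G_s(d)\psi(d-\tau)&\text{if }d\ge\tau\;.\end{cases}
\]
If $d\ge\tau$, then $s-d+\xi\le s+d$, so $w(s-d+\xi)G_s(d)\le f_s(d)$. This proves that $Q^-v\ge0$. For $Q^+$, the first expression is nondecreasing in $d$. The second one equals
\[
\big[f_s(d)\psi(d+\tau)+\{1-f_s(d)\}\psi(d-\tau)\big]+\{w(s-d+\xi)-w(s-d)\}G_s(d)\psi(d-\tau)\;.
\]
The term in square brackets is nondecreasing, because $f_s$ and $\psi$ are nondecreasing and $\psi(d+\tau)\ge\psi(d-\tau)$. The last term is a product of three nonnegative nondecreasing functions, by concavity of $w$. The claim follows.

By~\eqref{eq:step}, $\esp[\eps_k-\eps_{k+1}\mid\mcf_j]=v(d_j)$ for some $v\in\mcd_{s_j}$. Therefore $\esp[\eps_j(\eps_k-\eps_{k+1})\mid\mcf_{j-1}]=Q^-v(d_{j-1})\ge0$.\qed

\subsection{Proof of Theorem~\ref{theo:exact}}\label{sec:proof-exact}

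We have $h=2\artanh\{(\eps_1+\dots+\eps_m)/(m+2)\}$. The series of $\artanh$ is odd with nonnegative coefficients, and $\eps_i^2=1$. Hence $h$ is a nonnegative combination of the products $\eps_I$ with $I\subset\{1,\dots,m\}$ of odd cardinality. Since $\kappa_b\ge0$ and $X_{k+1}-X_k=(\eps_{k+1}-\eps_k)/2$, Theorem~\ref{theo:main} gives $\esp[T_b]\le0$ under $\mathrm H_0$ for every $b\ge0$. Conditionally on the first $N_0$ paths, step~2 thus rejects with probability at most $\eta N/(N+1)$.

Theorem~\ref{theo:main} also gives $\pr(X_1=X_3\ne X_2)\le\pr(X_1=X_2\ne X_3)$. Given $N_++N_-$, the variable $N_+$ is then binomial with a success probability at most $1/2$. So step~3 rejects with probability at most $\eta/(N+1)$. This proves (i).

Under the conditions of (ii), Formula~\eqref{eq:three} shows that $(N_+-N_-)/N$ converges almost surely to a positive constant. By Hoeffding's inequality, the binomial probability in step~3 is eventually at most $\exp\{-(N_+-N_-)^2/(2N)\}$, which is eventually smaller than $\eta/(N+1)$.\qed

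\subsection{Estimates for the linear urn}\label{sec:linear}

In this section and the next one, Assumption~\ref{hyp:ref} holds with $\alpha=1$. The letter $C$ denotes constants which do not depend on the time indices or on $n$. Set
\begin{gather*}
A_k=c+R_k\;,\qquad B_k=c+L_k\;,\qquad M_k=A_k+B_k=2c+\xi_1+\dots+\xi_k\;,\\
p_k=A_k/M_k\;,\qquad V_k=p_k(1-p_k)\;,\qquad\Delta_k=X_k-p_{k-1}\;.
\end{gather*}
Let $\mcg_k$ be generated by all the deposits and by $X_1,\dots,X_k$. For this filtration, $\Delta_k$ is a martingale difference with conditional variance $V_{k-1}$, and
\begin{equation}\label{eq:martingale}
p_k-p_{k-1}=\xi_k\Delta_k/M_k\;.
\end{equation}
Note also that $\xi_k$ is independent of $(\xi_1,\dots,\xi_{k-1},X_1,\dots,X_k)$. We write $t_k=k/n$, and we will often use the bounds $|h|\le\log n$ and $0\le\kappa_b(t)\le\log(1/t)$.

\begin{lemma}\label{lem:moments}
Let $q\ge2$, $1\le k\le l$ and $\lambda=c/(c+K)$. Let $a_1,\dots,a_l$ be real numbers in $[-1,1]$. Then
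\begin{enumerate}[(i)]
\item $\|1/M_k\|_q\le C/k$ and $\|k/M_k-1\|_q\le Ck^{-1/2}$;
\item $\|p_l-p_k\|_q\le Ck^{-1/2}$ and $\|\sum_{j\le l}a_j(X_j-p_l)\|_q\le C\sqrt l$;
\item $\esp[1/A_k]=\esp[1/B_k]\le Ck^{-\lambda}$;
\item uniformly in $k\ge m$, $\|\hat p-p_k\|_2\le Cm^{-1/2}$ and, as $n\to\infty$,
\[
\esp[V_k(h-\logit p_k)^2]\to0\;,\qquad\esp[V_kh^2]\to J\;,\qquad\esp[\hat p(1-\hat p)h^2]\to J\;.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following consequence of the inequalities of Burkholder and Minkowski: martingale differences $Y_j$ satisfy
\begin{equation}\label{eq:burkholder}
\Big\|\sum_jY_j\Big\|_q^2\le C_q\sum_j\|Y_j\|_q^2\;.
\end{equation}
We have $M_k\ge2c$, and $\pr(M_k<k/2)$ is exponentially small by Hoeffding's inequality. This gives the first bound in (i). The second one follows from $\|M_k-k\|_{2q}\le C\sqrt k$ and H\"older's inequality. The first bound in (ii) follows from~\eqref{eq:martingale}, \eqref{eq:burkholder} and~(i). For the second one, write $X_j-p_l=\Delta_j+(p_{j-1}-p_l)$.

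Since $1-\lambda x\le(1+x)^{-\lambda}$ for $x\ge0$,
\[
\esp\Big[\frac1{A_{k+1}}\Bigm|\mcg_k\Big]=\frac1{A_k}\Big\{1-\frac{A_k}{A_k+\xi_{k+1}}\cdot\frac{\xi_{k+1}}{M_k}\Big\}\le\frac1{A_k}\Big(\frac{M_k}{M_{k+1}}\Big)^\lambda\;.
\]
Thus $\esp[1/A_k\mid\mcg_0]\le c^{-1}(2c/M_k)^\lambda$, and (iii) follows from (i) and symmetry.

The first bound in (iv) is a consequence of (ii). Put $r=m^{-1/5}$. On the event $\{V_k\le r\}$,
\[
V_k(h-\logit p_k)^2\le2r\log^2n+2\sup_{p(1-p)\le r}p(1-p)\logit^2p\;,
\]
which tends to $0$. On $\{V_k>r,\ |\hat p-p_k|\le r^2\}$, the mean value theorem gives $|h-\logit p_k|\le2r$ as soon as $r\le1/2$. The remaining event has probability at most $C/(mr^4)=Cr$, and the integrand is bounded by $C\log^2n$. This proves the first limit. The function $p(1-p)\logit^2p$ extends continuously to $[0,1]$, and $p_k$ and $\hat p$ converge to $\theta$ in probability. The other two limits follow.
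\end{proof}

For a general $\alpha$, the logit of the probability~\eqref{eq:choice} is $\alpha\log(A_k/B_k)$. When the deposits are observed, the score at $\alpha=1$ is therefore
\[
S_n=\sum_{k=1}^n\Delta_k\logit p_{k-1}\;.
\]
We write $Y_n\simeq Y_n'$ if $\|Y_n-Y_n'\|_2=o(\sqrt n)$.

\begin{lemma}\label{lem:expansion}
We have $\|S_n\|_4\le C\sqrt n$. Moreover, uniformly for $b$ in a bounded set,
\begin{equation}\label{eq:expansions}
S_n\simeq h\sum_{k=m+1}^n\Delta_k\;,\qquad T_b\simeq h\sum_{k=m+1}^n\Delta_k\{t_k^b+(\xi_k-1)\kappa_b(t_k)\}\;,
\end{equation}
and
\begin{equation}\label{eq:limits}
\frac{\esp[S_n^2]}n\to J\;,\qquad\frac{\esp[T_bS_n]}n\to\frac J{b+1}\;,\qquad\frac{\esp[T_b^2]}n\to\frac{J(b+1+2\sigma^2)}{(b+1)(2b+1)}\;.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\|S_n\|_4$ follows from~\eqref{eq:burkholder}, since $\esp[\Delta_k^4\mid\mcg_{k-1}]\le V_{k-1}$ and $p(1-p)\logit^4p$ is bounded. The expansion of $S_n$ follows from the orthogonality of martingale differences, Lemma~\ref{lem:moments}-(iv) and $m=o(n)$.

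Let $\Omega_k=k\kappa_b(t_k)$, so that $\Omega_n=0$. By~\eqref{eq:martingale}, $X_{k+1}-X_k=\Delta_{k+1}-\Delta_k+\xi_k\Delta_k/M_k$. Summation by parts gives
\[
T_b=h\sum_{k=m+1}^n\Delta_k\Big\{\Omega_{k-1}-\Omega_k+\xi_k\kappa_b(t_k)\frac k{M_k}\Big\}-h\Omega_m\Delta_{m+1}\;.
\]
The last term is bounded by $m\log^2n=o(\sqrt n)$. The function $t\kappa_b(t)$ has first derivative $\kappa_b(t)-t^b$ and second derivative $-(1+b)t^{b-1}$. Hence $\Omega_{k-1}-\Omega_k=t_k^b-\kappa_b(t_k)+O(1/k)$. By Lemma~\ref{lem:moments}-(i) and orthogonality, dropping the terms $O(1/k)$ and replacing $k/M_k$ by $1$ produces an error whose second moment is at most $C\log^4n\sum_{k\le n}1/k=o(n)$. This proves~\eqref{eq:expansions}.

In~\eqref{eq:expansions}, $\xi_k$ is independent of $h\Delta_k$, and $\esp[h^2\Delta_k^2]=\esp[h^2V_{k-1}]\to J$ uniformly in $k>m$. The limits~\eqref{eq:limits} are then those of Riemann sums, with
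\[
\int_0^1t^b\,dt=\frac1{b+1}\;,\qquad\int_0^1t^{2b}\,dt=\frac1{2b+1}\;,\qquad\int_0^1\kappa_b^2(t)\,dt=\frac2{(b+1)(2b+1)}\;.
\]
The convergence is uniform in $b$, because the integrands are monotone and dominated by $1+\log^2t$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:fisher}}\label{sec:proof-fisher}

We have $\fisher^*=\esp[S_n^2]$, so the first limit is in~\eqref{eq:limits}. Write $X=(X_1,\dots,X_n)$. Since the deposits are bounded, we may differentiate under the expectation, and the score of the observed path is $\dot\ell_n=\esp[S_n\mid X]$.

Throughout this proof $b=\beta-1$, so that $\sigma^2=b(b+1)$, and $\kappa=\kappa_b$. We will show that
\begin{equation}\label{eq:score}
\|T_b-\beta\dot\ell_n\|_1=o(\sqrt n)\;.
\end{equation}
The method is an approximate integration by parts in each deposit, in the manner of Stein's identity. Let $P(x\mid\xi)$ be the probability of the path $x$ given the deposits. Thus
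\[
\log P(X\mid\xi)=\sum_{l=0}^{n-1}\{X_{l+1}\log A_l+(1-X_{l+1})\log B_l-\log M_l\}\;.
\]
With $\partial_k=\partial/\partial\xi_k$, we obtain
\[
\Gamma_k:=\partial_k\log P(X\mid\xi)=\sum_{l=k}^{n-1}\Delta_{l+1}\Big(\frac{X_k}{A_l}-\frac{1-X_k}{B_l}\Big)\;.
\]
Define
\[
W=h\sum_{k=m+1}^n\kappa(t_k)(X_k-\hat p)(\xi_k-1-\sigma^2\Gamma_k)\;.
\]

\paragraph{Step 1: $\|\esp[W\mid X]\|_1\le C\log^4n$.}
Fix $k>m$ and the deposits other than $\xi_k$. Let $F_x(t)$ be the value of $P(x\mid\xi)$ at $\xi_k=t$. Then
\[
\esp\big[(\xi_k-1-\sigma^2\Gamma_k)\bm1_{\{X=x\}}\bigm|\xi_j,\ j\ne k\big]=\int\{(t-1)F_x(t)-\sigma^2F_x'(t)\}\,\mu(dt)\;.
\]
The integral vanishes when $F_x$ is affine. Subtracting the tangent at $1$, we see that its absolute value is at most $2\sigma^2\int_0^K|F_x''(t)|\,dt$.

Let $\esp^t$ be the expectation over the draws when $\xi_k=t$. We have $\sum_xF_x''=0$ and $F_X''/F_X=\Gamma_k^2+\partial_k\Gamma_k$. Hence $\sum_x|F_x''(t)|$ is twice the sum of the negative parts, and is at most $2\esp^t[(\partial_k\Gamma_k)_-]$. Differentiating $\log P(X\mid\xi)$ twice gives
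\[
(\partial_k\Gamma_k)_-\le\sum_{l=k}^{n-1}\Big\{\frac{X_kX_{l+1}}{A_l^2}+\frac{(1-X_k)(1-X_{l+1})}{B_l^2}\Big\}\;.
\]
Since $A_l\ge A_{k-1}$ and $B_l\ge B_{k-1}$, it follows that
\[
\sum_x|F_x''(t)|\le2\sum_{l=k}^{n-1}\frac1{M_l}\,\esp^t\Big[\frac{X_k}{A_{k-1}}+\frac{1-X_k}{B_{k-1}}\Big]=\frac4{M_{k-1}}\sum_{l=k}^{n-1}\frac1{M_l}\;.
\]
The right side is largest for $t=0$, and then $M_l$ has the law which $M_{l-1}$ has in the original model. By Lemma~\ref{lem:moments}-(i) and the Cauchy--Schwarz inequality, averaging over the other deposits yields
\[
\big\|\esp[\xi_k-1-\sigma^2\Gamma_k\mid X]\big\|_1\le Ck^{-1}\log n\;.
\]
The factor $h\kappa(t_k)(X_k-\hat p)$ is a function of $X$ bounded by $\log^2n$. Summing over $k$ concludes this step.

\paragraph{Step 2: $W\simeq T_b-\beta S_n$.}
The variables $h\kappa(t_k)(p_{k-1}-\hat p)(\xi_k-1)$, $k>m$, are orthogonal, and their second moments are at most $Cm^{-1}\log^4n$. Therefore
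\begin{equation}\label{eq:W1}
h\sum_{k=m+1}^n\kappa(t_k)(X_k-\hat p)(\xi_k-1)\simeq h\sum_{k=m+1}^n\Delta_k(\xi_k-1)\kappa(t_k)\;.
\end{equation}
Exchanging the summations, we get
\[
h\sum_{k=m+1}^n\kappa(t_k)(X_k-\hat p)\Gamma_k=h\sum_{l=m+1}^{n-1}\Delta_{l+1}Z_l\;,
\]
where $Z_l$ is $\mcg_l$-measurable and given by
\begin{align*}
Z_l&=\sum_{k=m+1}^l\kappa(t_k)\Big\{\frac{(1-\hat p)X_k}{A_l}+\frac{\hat p(1-X_k)}{B_l}\Big\}\\
&=\frac1{M_l}\sum_{k=m+1}^l\kappa(t_k)+E_l\Big(\frac{1-\hat p}{A_l}-\frac{\hat p}{B_l}\Big)\;,\qquad E_l=\sum_{k=m+1}^l\kappa(t_k)(X_k-p_l)\;.
\end{align*}
Here we used $p_l/A_l=(1-p_l)/B_l=1/M_l$. Now $V_l/A_l^2\le1/(M_lA_l)$ and $A_l^{-2}\le1/(cA_l)$, and the same holds for $B_l$. By H\"older's inequality and Lemma~\ref{lem:moments},
\[
\esp\Big[V_lE_l^2\Big(\frac{1-\hat p}{A_l}-\frac{\hat p}{B_l}\Big)^2\Big]\le2\|E_l\|_8^2\,\|1/M_l\|_4\,\|1/A_l\|_2\le Cl^{-\lambda/2}\log^2n\;.
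\]
Let $\bar\kappa(t)=t^{-1}\int_0^t\kappa(r)\,dr$. Since $\kappa$ is nonincreasing and bounded by $\log(1/t)$,
\[
\frac1l\sum_{k=m+1}^l\kappa(t_k)=\bar\kappa(t_{l+1})+O\Big(\frac{m\log n}l\Big)\;.
\]
Together with Lemma~\ref{lem:moments}-(i), these bounds give
\[
\sum_{l=m+1}^{n-1}\esp\big[h^2V_l\{Z_l-\bar\kappa(t_{l+1})\}^2\big]\le C\log^4n\sum_{l=m+1}^{n-1}\Big(l^{-\lambda/2}+\frac1l+\frac{m^2}{l^2}\Big)=o(n)\;.
\]
By orthogonality, and since one term of order $\log^2n$ may be added,
\begin{equation}\label{eq:W2}
h\sum_{k=m+1}^n\kappa(t_k)(X_k-\hat p)\Gamma_k\simeq h\sum_{k=m+1}^n\Delta_k\bar\kappa(t_k)\;.
\end{equation}
The relation $\sigma^2=b(b+1)$ gives $\sigma^2\bar\kappa(t)=\beta-t^b$, also when $b=0$. From~\eqref{eq:W1}, \eqref{eq:W2} and~\eqref{eq:expansions} we conclude that
\[
W\simeq h\sum_{k=m+1}^n\Delta_k\{(\xi_k-1)\kappa(t_k)+t_k^b-\beta\}\simeq T_b-\beta S_n\;.
\]

\paragraph{Step 3: conclusion.}
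Taking the conditional expectation given $X$ in Step~2 and using Step~1, we obtain~\eqref{eq:score}. Let $Y=T_b-\beta\dot\ell_n$. By Lemma~\ref{lem:expansion}, $\|\dot\ell_n\|_4$ and $\|Y\|_2$ are $O(\sqrt n)$. By H\"older's inequality,
\[
|\esp[\dot\ell_nY]|\le\|\dot\ell_n\|_4\|Y\|_{4/3}\le\|\dot\ell_n\|_4\|Y\|_1^{1/2}\|Y\|_2^{1/2}=o(n)\;.
\]
Thus $\beta\fisher=\esp[T_b\dot\ell_n]+o(n)=\esp[T_bS_n]+o(n)=nJ/\beta+o(n)$, by~\eqref{eq:limits}.\qed

\subsection{Proof of Theorem~\ref{theo:power}}\label{sec:proof-power}

\begin{lemma}\label{lem:quantile}
If $\eta_r\to\eta\in(0,1/2)$, then $q_r(\eta_r)\to z_\eta$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Let $z>0$, and let $Y_1$ have a nonpositive mean and variance $v$. By Hoeffding's inequality, $\sum_jY_j^2\ge rv-r^{3/4}/2$ outside an event of probability at most $e^{-\sqrt r/2}$. When this bound holds, $U_r>z$ implies
\[
\sum_{j\le r}(Y_j-\esp[Y_j])>z\,(rv+r^{3/4}/2)^{1/2}\;.
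\]
If $v\le r^{-1/2}$, this has probability at most $2z^{-2}r^{-1/4}$ by Chebyshev's inequality. If $v>r^{-1/2}$, it has probability at most $1-\Phi(z)+2r^{-1/4}$ by the Berry--Esseen theorem, because $\esp|Y_1-\esp[Y_1]|^3\le2v$. These bounds are uniform in the law of $Y_1$, so $\limsup q_r(\eta_r)\le z_\eta$. The reverse bound follows from the central limit theorem for symmetric signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:power}]
Fix $n$ and let $P_\alpha$ be the law of one path. It is positive on the finite set $\{0,1\}^n$ and smooth in $\alpha$. The model is thus locally asymptotically normal. In particular the laws of the sample at $\alpha=1+\delta/\sqrt{Nn}$ are contiguous to those at $\alpha=1$, and tests of level $\eta$ satisfy
\[
\limsup_{N\to\infty}\Pi_{N,n}\le\Phi\big(\delta\sqrt{\fisher/n}-z_\eta\big)
\]
\citep[see][Chapters~7 and~15]{Vaart1998}. Statement (i) follows from Theorem~\ref{theo:fisher}.

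Consider now $\varphi_{N,n}$ under these alternatives, as $N\to\infty$; all expectations below are taken at $\alpha=1$. By contiguity, step~3 rejects with a probability tending to $0$. Also $\hat\sigma^2$ converges in probability to
\[
\sigma_n^2=\frac12\Big(\frac{\esp[T_0^2]}{n\,\esp[\hat p(1-\hat p)h^2]}-1\Big)_+\;,
\]
and $\hat b$ converges to $b_n=\sqrt{1/4+\sigma_n^2}-1/2$. Let $\hat P$ be the empirical law of the last $N_1$ paths. The vector $\sqrt{N_1}(\hat P-P_1)$ converges weakly to a Gaussian vector with mean $\delta n^{-1/2}\dot\ell_nP_1$ and with the multinomial covariance of $P_1$. The function $T_b$ is continuous in $b$, and $\esp[T_b]=0$ for every $b$ by the equality case of Theorem~\ref{theo:main}. By Slutsky's lemma, $U_{N_1}$ converges weakly to the Gaussian law with variance $1$ and mean $\delta e_n$, where
\[
e_n=\frac{\esp[T_{b_n}S_n]}{(n\,\esp[T_{b_n}^2])^{1/2}}\;.
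\]
By Lemma~\ref{lem:quantile}, $\Pi_{N,n}\to\Phi(\delta e_n-z_\eta)$.

Finally let $n\to\infty$. By~\eqref{eq:limits} and Lemma~\ref{lem:moments}-(iv), $\sigma_n^2\to\sigma^2$, so $b_n\to\beta-1$. For $b=\beta-1$, the last two limits in~\eqref{eq:limits} are $J/\beta$ and $J$. Since they are locally uniform in $b$, we get $e_n\to\sqrt J/\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:impossible}}\label{sec:proof-impossible}

The passage from linear independence to nonidentifiability is the argument used by \citet{Chamberlain2010} for binary panel data. The specific point is the following lemma. Let $P_\alpha(x\mid\xi)$ be the probability of the path $x$ given the deposits, and let $\mathcal X_n=\{x\in\{0,1\}^n:x_1=1\}$.

\begin{lemma}\label{lem:independent}
If $\alpha\ne1$, the functions $\xi\mapsto P_\alpha(x\mid\xi)$, $x\in\mathcal X_n$, are linearly independent on $(0,\infty)^{n-1}$.
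\end{lemma}

\begin{proof}
We argue by induction, the case $n=1$ being trivial. Suppose that $\sum_xg(x)P_\alpha(x\mid\xi)=0$ for all $\xi$. Fix $\xi_1,\dots,\xi_{n-2}$ with distinct subset sums and let $t=\xi_{n-1}$ vary. For $z\in\mathcal X_{n-1}$, put
\[
a_z=c+\sum_{i\le n-2:\,z_i=z_{n-1}}\xi_i\;,\qquad b_z=M-a_z\;,\qquad\phi_z(t)=\frac{(a_z+t)^\alpha}{(a_z+t)^\alpha+b_z^\alpha}\;,
\]
where $M=2c+\xi_1+\dots+\xi_{n-2}$. The numbers $a_z$ are distinct, because the set $\{i\le n-2:z_i=z_{n-1}\}$ determines $z\in\mathcal X_{n-1}$. The function $\phi_z(t)$ is the probability that the draw following $z$ repeats $z_{n-1}$. Our relation thus states that $\sum_z\gamma_z\phi_z$ is constant on $(0,\infty)$, with
\[
\gamma_z=P_\alpha(z\mid\xi)\{g(z,z_{n-1})-g(z,1-z_{n-1})\}\;.
\]
Let us show that all the $\gamma_z$ vanish.

Suppose first that $\alpha$ is not an integer. If some coefficient is nonzero, choose $z$ with the smallest $a_z$ among those with $\gamma_z\ne0$. The relation extends analytically to $t>-a_z$, and all its other terms are analytic near $-a_z$. This is impossible, since $\phi_z(t)\sim b_z^{-\alpha}(a_z+t)^\alpha$ as $t\downarrow-a_z$.

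Suppose next that $\alpha\ge2$ is an integer. Then $\phi_z$ is a rational function whose poles are the points $-M+b_z(1+\omega)$ with $\omega^\alpha=-1$. For $\omega\ne-1$ on the unit circle, the argument of $1+\omega$ determines $\omega$. Hence the pole of $\phi_z$ given by $\omega=e^{i\pi/\alpha}\ne-1$ is not a pole of any other $\phi_{z'}$, and $\gamma_z=0$.

In both cases $g(z,0)=g(z,1)$ for all $z$. The relation then involves only paths of length $n-1$, and $g=0$ by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:impossible}]
Let the support of $\nu$ have a nonempty interior. The functions of Lemma~\ref{lem:independent} are real analytic, so for $\alpha=\alpha_0$ they are also linearly independent in $L^2(\nu)$. Their Gram matrix $\Sigma_\alpha$ in $L^2(\nu)$ is continuous in $\alpha$. It is therefore invertible near $\alpha_0$, with a bounded inverse.

Let $\mathcal S$ be the simplex of the laws on $\{0,1\}^n$ which are invariant under the exchange of the colors. It contains all the $P_{\alpha,\nu}$. For $P\in\mathcal S$, let $(\lambda_x)_{x\in\mathcal X_n}$ solve
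\[
\sum_{x'\in\mathcal X_n}\Sigma_\alpha(x,x')\lambda_{x'}=P(x)-P_{\alpha,\nu}(x)\;,\qquad x\in\mathcal X_n\;.
\]
If $(\alpha,P)$ is close to $(\alpha_0,P_{\alpha_0,\nu})$, then $\sum_x|\lambda_x|<1$. The measure
\[
\nu'(d\xi)=\Big\{1+\sum_{x\in\mathcal X_n}\lambda_xP_\alpha(x\mid\xi)\Big\}\,\nu(d\xi)
\]
is then positive and equivalent to $\nu$, and $\int P_\alpha(x\mid\xi)\,\nu'(d\xi)=P(x)$ for $x\in\mathcal X_n$. Summing over $x\in\mathcal X_n$ shows that $\nu'$ is a probability. By symmetry $P_{\alpha,\nu'}=P$. The choice $P=P_{\alpha_0,\nu}$ proves (i).

We have in fact found a nonempty open subset of $\mathcal S$ whose elements are obtained both with some $\alpha\le\alpha_0$ and with some $\alpha>\alpha_0$. On this set, the rejection probability of the test in (ii) equals $\eta$. This probability is a polynomial in $P$, so it equals $\eta$ on the whole of $\mathcal S$.
\end{proof}

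\end{document}
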